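\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cH}{\mathcal H}

\begin{document}
\title{Optimal Boundary Control of a Reaction Diffusion Equation without a Spectral Gap: Al'brekht's Method and the Fujita Exponent of the Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove two results on the optimal control of a reaction diffusion equation by one scalar input in a Robin boundary condition. The medium surrounds a bounded obstacle in dimension $d\le3$ and may be arbitrarily large or infinite. The running cost is $\|z\|_{L^2}^2+u^2$.

First, for the reaction $\alpha z^2$ and initial states bounded by a small multiple of $|x|^{-2-d/2}$, Al'brekht's power series converge to the optimal cost and the optimal feedback, and every truncation of the feedback is stabilizing. The smallness condition does not depend on the size of the medium, although the infinite medium is not exponentially stabilizable.

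Second, the Linear Quadratic Regulator stabilizes sufficiently small states of this kind for every reaction of order $\gamma>1+4/(d+4)$. This exponent lies below the Fujita exponent of the open loop, and it is sharp on the half line and outside a uniformly actuated disc or ball. There, with the reaction $|z|^\gamma$ and $1<\gamma\le1+4/(d+4)$, the closed loop blows up from every nonzero nonnegative state with the above decay.
\end{abstract}

\section{Introduction}

Al'brekht's method \cite{Al61} builds the optimal cost and the optimal feedback of a nonlinear system one degree at a time, starting from the Linear Quadratic Regulator (LQR) of its linear part. For analytic problems in finite dimensions the series converge \cite{Lu69}. The proof rests on the exponential stability of the linear closed loop.

Krener \cite{Kr20} carried the method over to a rod that obeys $z_t=z_{xx}+\alpha z^2$ and is heated or cooled at one end. He solved the LQR by completing the square, derived the higher degree terms formally, and found numerically that they enlarge the basin of attraction.

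His rod is short, and its linear part is exponentially stable without any control. A large medium behaves very differently. On a rod of length $L$ the slowest LQR mode decays at a rate $O(L^{-2})$. If $\alpha>0$ and there is no control, a fixed nonnegative profile blows up once its amplitude exceeds $C/\log L$. On the half line it blows up at every amplitude, which is Fujita's phenomenon \cite{Fu66}. A scalar feedback cannot make the half line exponentially stable, because it cannot move the essential spectrum.

We show that the method works nevertheless. Throughout we assume $d\le3$, one scalar Robin input, the running cost $\|z\|^2+u^2$, and initial states that decay away from the actuator. In Section Two we solve the Riccati equation with bounds that do not depend on the size of the medium. In Section Three we show that the linear closed loop decays almost like $1/t$ in $L^2$. In Section Four we prove that Al'brekht's series for $\alpha z^2$ converge on a ball whose radius does not depend on the size, and that their sums are optimal among all controls. We also prove there that the LQR stabilizes small states for every reaction of order greater than
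\[
\gamma_*=1+\frac4{d+4}.
\]
In Section Five we show that $\gamma_*$ is sharp for the half line and for the exterior of a uniformly actuated disc or ball. In these three cases the regulator lowers the critical exponent of the reaction $|z|^\gamma$ from $2$, $2$, $5/3$ to $9/5$, $5/3$, $11/7$. At and below $\gamma_*$ the regulator fails, even though other controls take small nonnegative profiles of bounded support to global solutions at a small cost.

Taylor expansions of the optimal cost in infinite dimensions were justified by Breiten, Kunisch and Pfeiffer \cite{BKP19}, and its differentiability for semilinear parabolic equations by Kunisch and Priyasad \cite{KP21,KP23}. These works assume exponential stabilizability. For large scale computation see \cite{CK26}, and for the backstepping alternative see \cite{VK08}. The linear theory does not require exponential stability \cite{OC98,Mi16}, and a finite horizon LQR on the half line is treated in \cite{FG08}. Fujita exponents of uncontrolled exterior problems are found in \cite{Pi08,Ra10}. We know of no earlier convergence theorem for Al'brekht's series for a parabolic equation without a spectral gap, and no earlier determination of the Fujita exponent of an optimal closed loop.

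\section{Boundary Control of a Heated Medium of Any Size}

If $d=1$ let $\Omega=(1,L)$ and $\Gamma=\{1\}$. If $d=2$ or $3$ let $O$ be a smooth bounded open set that contains the unit ball and has connected complement, and put $\Gamma=\partial O$ and $\Omega=\{|x|<L\}\setminus\overline O$. Thus $|x|\ge1$ on $\Omega$. We fix $L_0$ with $\Gamma\subset\{|x|<L_0\}$ and allow $L_0\le L\le\infty$. The system is
\begin{equation}\label{sys}
\begin{aligned}
z_t&=\Delta z+F(z)\ \text{ in }\Omega,& z(\cdot,0)&=z^0,\\
\partial_nz+\beta z&=b(x)u(t)\ \text{ on }\Gamma,&\partial_nz&=0\ \text{ on }|x|=L.
\end{aligned}
\end{equation}
Here $\beta>0$, and $b\ge0$ is smooth and not identically zero. With $\|\cdot\|$ the norm of $L^2(\Omega)$, the criterion is
\[
J=\int_0^\infty\big(\|z(t)\|^2+u^2(t)\big)\,dt .
\]
A weight on $u^2$ can be absorbed in $b$. Krener's rod, reversed, is the case $d=1$, $L=2$, $b=\beta$. \emph{Constants $C$ never depend on $L$.} They may depend on the other data and on the exponents in use.

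Let $H$ be the nonnegative self adjoint operator with form $\int_\Omega|\nabla p|^2+\beta\int_\Gamma p^2$, and let $B^*p=\int_\Gamma bp$. Then (\ref{sys}) reads $\dot z=-Hz+Bu+F(z)$. For some $c>0$ independent of $L$,
\begin{equation}\label{trace}
|B^*p|^2\le2c\,\langle Hp,p\rangle .
\end{equation}
The weak form of (\ref{sys}) is
\begin{equation}\label{weak}
\langle z^0,\varphi(0)\rangle+\int_0^\infty\Big(\langle z,\varphi_t+\Delta\varphi\rangle+\langle F(z),\varphi\rangle+u\,B^*\varphi\Big)dt=0
\end{equation}
for all bounded $\varphi\in L^2(0,\infty;D(H))$ with $\varphi_t\in L^2$ and bounded support. We fix a smooth nonincreasing $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and put
\[
\chi_r=\chi(|x|/r)\,\chi(t/r^2),\qquad Q_r=\{|x|\le r,\ t\le r^2\}.
\]

For $3/4<\sigma<1$ we measure states against the envelope
\[
E(x,t)=|x|^{-d/2}(|x|^2+t)^{-\sigma},\qquad [z]_t=\sup_x\frac{|z(x)|}{E(x,t)} .
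\]
The state space $Y$ is the weighted $L^\infty$ space with norm $\|z\|_Y=[z]_0$. If $|z|\le\epsilon|x|^{-2-d/2}$ then $\|z\|_Y\le\epsilon$ for every such $\sigma$. Direct integration gives
\begin{equation}\label{Enorm}
\big\||x|^{2s}E(\cdot,t)\big\|\le C(1+t)^{s-\sigma},\qquad0<s<\sigma .
\end{equation}

On bounded time intervals the Gaussian bound for the heat kernel shows that $e^{-tH}$ is bounded on $Y$ and that $\|e^{-tH}B\|_Y=O(t^{-1/2})$. So a locally Lipschitz $F$ and a locally Lipschitz feedback on $Y$ give a unique maximal mild solution. It is continuous in $L^2$ for $t\ge0$ and in $Y$ for $t>0$.

The Riccati PDE of \cite{Kr20} has the operator form $HP+PH+PBB^*P=I$. For $X=P^{-1}$ we can complete the square and obtain $(X-H)^2=H^2+BB^*$. For symmetric matrices this algebra is elementary and we claim no novelty for it. Our task is to estimate $P$ when there is no spectral gap.

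Let $S\ge0$ be the self adjoint operator with $D(S)=D(H)$ and
\[
\|Sp\|^2=\|Hp\|^2+|B^*p|^2 ,
\]
and put $X=S+H$. The operator $S$ is injective. For $j\in\mathbb Z$ let $p_j$ denote a spectral component belonging to $4^{-j}\le S<4^{1-j}$. Let $\cH_\theta$ be the space of formal sums $p=\sum p_j$ with
\[
\|p\|_\theta^2=\sum_j\|S^\theta p_j\|^2<\infty .
\]
Then $\cH_0=L^2$, the dual of $\cH_\theta$ is $\cH_{-\theta}$, and
\begin{equation}\label{smooth}
\|e^{-tS}p\|_{\theta+s}\le Ct^{-s}\|p\|_\theta,\qquad s\ge0 .
\end{equation}
Operators and pairings are defined on finite sums and extended by continuity.

By (\ref{trace}), $H^2\le S^2\le(H+c)^2$. The square root is operator monotone, so $H\le S\le H+c$. It follows that $\|\nabla p\|\le\|p\|_{1/2}$ and $\|(S-H)p\|^2\le c\|p\|_{1/2}^2$. Using the norm of $\cH_1$ where $S<1$ and that of $\cH_{1/2}$ where $S\ge1$, we get
\begin{equation}\label{SH}
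\|(S-H)p\|+|B^*p|\le C\|p\|_\theta,\qquad1/2\le\theta\le1 .
\end{equation}

The first lemma is where the actuator does its work. The proof uses a compactness argument that is standard for the Laplacian in weighted spaces.

\begin{lemma}\label{hardy}
For $0\le\theta<1$,
\[
\big\||x|^{-2\theta}p\big\|\le C\|p\|_\theta,\qquad\|f\|_{-\theta}\le C\big\||x|^{2\theta}f\big\| .
\]
Moreover $\sup|p|\le C(\|p\|_{1/5}+\|p\|_{4/5})$.
\end{lemma}

\begin{IEEEproof}
Fix $s$ with $\max(\theta,3/4)<s<1$. Let $\phi\in H^2$ have bounded support, vanish near the origin and satisfy the Neumann condition on $|x|=L$. We claim that
\begin{equation}\label{rellich}
\big\||x|^{-2s}\phi\big\|\le C\big\||x|^{2-2s}\Delta\phi\big\| .
\end{equation}
For radial $\phi$ use Hardy's inequality $\int r^{-k-1}h^2\,dr\le4k^{-2}\int r^{1-k}h'^2\,dr$, valid when $k>0$ and $h$ vanishes near $0$. Apply it with $h=\phi$, $k=4s-d$, and then with $h=r^{d-1}\phi'$, $k=4s+d-4$. If $d\ge2$ and $\phi$ has zero spherical means, put $w=|x|^{1-2s}$. The Poincar\'e inequality on spheres gives
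\[
-\langle\Delta\phi,w^2\phi\rangle=\|\nabla(w\phi)\|^2-\|\phi\nabla w\|^2\ge\big(d-1-(2s-1)^2\big)\big\||x|^{-2s}\phi\big\|^2 .
\]
The two cases are orthogonal, so (\ref{rellich}) follows.

Next let $p\in D(H)$ have bounded support and put $\Omega_0=\Omega\cap\{|x|<L_0\}$. Cut $p$ off near the obstacle and use (\ref{rellich}) and interior elliptic estimates. This gives
\[
\big\||x|^{-2s}p\big\|\le C\big(\big\||x|^{2-2s}Hp\big\|+\|p\|_{L^2(\Omega_0)}\big).
\]
We claim that in fact
\begin{equation}\label{rellich2}
\big\||x|^{-2s}p\big\|\le C\big(\big\||x|^{2-2s}Hp\big\|+|B^*p|\big).
\end{equation}
Otherwise there are sizes $L_n$ and functions $p^n$ with $\|p^n\|_{L^2(\Omega_0)}=1$ for which the right side of (\ref{rellich2}) tends to zero. Since $H$ is uniformly positive for bounded $L$, we have $L_n\to\infty$. A subsequence converges locally in $H^1$ to a harmonic function $h\ne0$ with $\partial_nh+\beta h=0$ on $\Gamma$, $|x|^{-2s}h\in L^2$ and $B^*h=0$.

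Because $s<1$, at infinity $h$ equals $ax+O(1)$, $a\log|x|+O(1)$ or $a+O(1/|x|)$ for $d=1,2,3$. If $a=0$, the energy identity gives $h=0$. So we may assume $a>0$. Then the maximum principle and Hopf's lemma give $h>0$ on $\Gamma$, and hence $B^*h>0$. This contradiction proves (\ref{rellich2}).

For all $p\in D(H)$ and $\ell>0$ we now have
\begin{equation}\label{scale}
\big\||x|^{-2s}p\big\|\le C\ell^{-2s}\big(\|p\|+\ell^2\|Sp\|\big).
\end{equation}
This is trivial for $\ell\le2L_0$, and it follows from (\ref{rellich2}) for $\ell\ge L$. In between, apply (\ref{rellich2}) to $\chi(2|x|/\ell)p$ and use $\|\nabla p\|^2\le\|p\|\,\|Hp\|$.

Taking $\ell=2^j$ in (\ref{scale}), the $L^2$ norm of $p_j$ on $2^i\le|x|<2^{i+1}$ is at most $C\min(1,4^{(i-j)s})\|p_j\|$. For $0<\theta<s$ the sequence $4^{-k\theta}\min(1,4^{ks})$ is summable over $\mathbb Z$. Young's inequality gives the first assertion, and the second is its dual. The case $\theta=0$ is trivial.

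Finally fix $x_0$ and put $\rho=\min(2^j,|x_0|/2)$. Since $d<4$, local boundedness for elliptic equations gives
\[
|p_j(x_0)|\le C\rho^{-d/2}\big(\|p_j\|_{L^2(|x-x_0|<\rho)}+\rho^2\|Hp_j\|\big).
\]
By (\ref{scale}) the bracket is at most $C(2^{-j}\rho)^{2s}\|p_j\|$. As $2s>d/2$, we get $\sup|p_j|\le C\|p_j\|_{d/4}$. Sum over $j$ and use $1/5<d/4<4/5$.
\end{IEEEproof}

\begin{theorem}\label{ric}
For $0<\theta<1$ the map $X:\cH_\theta\to\cH_{\theta-1}$ is an isomorphism. The inverses agree with each other and define a symmetric nonnegative operator $P$ with
\begin{equation}\label{Pbound}
\|Pz\|_\theta\le\frac{\|z\|_{\theta-1}}{2\min(\theta,1-\theta)},\qquad\|Pz\|_1\le C(\|z\|+\|z\|_{-\eta})\quad(0<\eta\le1/2).
\end{equation}
Put $K=PB\in\cH_{1/2}$. For $z_1,z_2\in\cH_0\cap\cH_{-1/2}$, and in particular on $Y$, the Riccati equation holds:
\begin{equation}\label{are}
\langle z_1,z_2\rangle=\langle HPz_1,z_2\rangle+\langle z_1,HPz_2\rangle+\langle K,z_1\rangle\langle K,z_2\rangle .
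\end{equation}
\end{theorem}

\begin{IEEEproof}
For $0\le\operatorname{Re}\zeta\le1$ put $M_\zeta=S^{\zeta-1}HS^{-\zeta}$. Since $\|Hp\|\le\|Sp\|$, this is a contraction on both edges of the strip. By the three lines theorem it is a contraction throughout. On the middle line it is nonnegative.

So for a finite spectral sum $v$, the bounded harmonic function $\operatorname{Re}\langle(I+M_\zeta)v,v\rangle$ is at least $0$ on the edges and at least $\|v\|^2$ on the middle line. The maximum principle in each half of the strip gives
\[
\operatorname{Re}\langle(I+M_\zeta)v,v\rangle\ge2\min(\operatorname{Re}\zeta,1-\operatorname{Re}\zeta)\,\|v\|^2 .
\]
Since $I+M_\theta=S^{\theta-1}XS^{-\theta}$, the Lax--Milgram lemma yields the isomorphism and the first bound.

The matrix elements of $S^{-\zeta}(I+M_\zeta)^{-1}S^{\zeta-1}$ between finite sums are holomorphic in $\zeta$ and independent of $\operatorname{Im}\zeta$. Hence they are constant and the inverses agree. The second bound follows from $2SPz=z+(S-H)Pz$ and (\ref{SH}).

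To get (\ref{are}), put $p^i=Pz_i$ and substitute $Sp^i=z_i-Hp^i$ in $\langle Sp^1,Sp^2\rangle=\langle Hp^1,Hp^2\rangle+B^*p^1\,B^*p^2$.
\end{IEEEproof}

The LQR feedback is $u=-\langle K,z\rangle=-B^*Pz$, so our $K$ has the opposite sign to that of \cite{Kr20}. By Lemma \ref{hardy} it is a bounded functional on $Y$. Its optimality for the linear problem, also when $L=\infty$, is the case $\alpha=0$ of Theorem \ref{main} below.

\section{Decay of the Linear Closed Loop}

The definition of $S$ gives, for $p\in\cH_1$ and $\phi\in D(H)$,
\begin{equation}\label{inter}
\langle Sp,X\phi\rangle=\langle Xp,H\phi\rangle+B^*p\,B^*\phi .
\end{equation}
This says that the closed loop generator is $-XSP$. For finite $L$ it is similar to $-S$, and a bump function of width comparable to $L$ shows that its slowest rate is $O(L^{-2})$. We need an estimate that allows disturbances and any starting time $t_0$:
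\begin{equation}\label{cl}
\dot z=-Hz+Bu+f,\qquad u=-\langle K,z\rangle+v,\qquad z(t_0)=z^0 .
\end{equation}

\begin{theorem}\label{decay}
Let $3/4<\sigma<1$, $0<\eta\le1/2$, $t_0\ge0$ and $z^0\in Y$. Suppose that for $t\ge t_0$
\[
|f|\le A|x|^{-2}E,\qquad\big\||x|^{2\sigma}f(t)\big\|+|v(t)|\le A(1+t)^{-1-\eta}.
\]
Then the solution of (\ref{cl}) satisfies
\[
[z(t)]_t+(1+t)^\sigma|u(t)|\le C\big(A+(1+t_0)^\eta[z^0]_{t_0}\big)
\]
for $t\ge t_0$, with $C$ independent of $t_0$ and $L$.
\end{theorem}

\begin{IEEEproof}
Normalize so that the bracket on the right equals $1$. Put
\[
q(t)=e^{-(t-t_0)S}Pz^0+\int_{t_0}^te^{-(t-\tau)S}P(f+Bv)(\tau)\,d\tau .
\]
We first show that $\|q(t)\|_1\le C(1+t)^{-\sigma}$. By Lemma \ref{hardy}, (\ref{smooth}), (\ref{SH}) and (\ref{Pbound}), the integral contributes at most
\[
C\int_{t_0}^t(t-\tau)^{-\sigma}(1+\tau)^{-1-\eta}d\tau\le C(1+t)^{-\sigma}.
\]

Let $T=t-t_0$. If $T\le1+t_0$, the first term of $q$ contributes at most $\|Pz^0\|_1\le C\||x|^{2\eta}z^0\|$. By (\ref{Enorm}) this is at most $C(1+t_0)^{-\sigma}$. If $T\ge1+t_0$ we use
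\[
\|e^{-TS}Pw\|_1\le CT^{-s}\big\||x|^{2s}w\big\|,\qquad0<s<1 .
\]
Apply this with some $s>\sigma$ to the part of $z^0$ in $|x|^2\le T$, and with some $s<\sigma$ to the rest. Since $|z^0|\le|x|^{-2\sigma-d/2}$, both parts contribute at most $CT^{-\sigma}$. This proves the bound on $q$.

By (\ref{inter}), $z=Xq$ and $u=v-B^*q$ solve (\ref{cl}). Therefore
\begin{equation}\label{L2}
\|z(t)\|+|u(t)|\le C(1+t)^{-\sigma}.
\end{equation}

It remains to bound $z$ pointwise. Let $M\ge L_0^2$ be a constant chosen below. Suppose first that $|x_0|^2\le M(1+t)$, and put $r=|x_0|/(2\sqrt M)$. Consider the cylinder $|x-x_0|<r$, $\max(t_0,t-r^2)<\tau\le t$. Local boundedness for parabolic equations \cite[Ch.~VI]{Li96} gives
\[
|z(x_0,t)|\le C\big(r^{-d/2}\sup\|z(\tau)\|+r^2\sup|f|+r\sup|u|+\sup|z^0|\big),
\]
with suprema taken over the cylinder. The third term occurs only if the cylinder meets $\Gamma$, and then $r\le C$. The fourth occurs only if it reaches time $t_0$. On the cylinder $E$ is comparable to $|x_0|^{-d/2}(1+t)^{-\sigma}$, so (\ref{L2}) gives $|z(x_0,t)|\le CE(x_0,t)$.

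In the region $|x|^2\ge M(1+t)$, which misses $\Gamma$, we use a barrier. Put $a=2\sigma+d/2$ and
\[
e_a=|x|^{-a}+(2L-|x|)^{-a},\qquad\Phi=e_a+Mt\,e_{a+2},
\]
omitting the terms with $L$ if $L=\infty$. Then $\partial_n\Phi=0$ on $|x|=L$, and $|x|^{-a}\le\Phi\le4|x|^{-a}$ in the region. For some $C_0$ we have $|\Delta e_a|\le C_0|x|^{-a-2}$ and $|\Delta e_{a+2}|\le C_0|x|^{-a-4}$. Hence
\[
\Phi_t-\Delta\Phi\ge(M-2C_0)|x|^{-a-2}\ge|f|
\]
once $M\ge2C_0+1$. The maximum principle gives $|z|\le C\Phi\le CE$ there.
\end{IEEEproof}

\section{Boundary Control of the Nonlinear Equation}

We begin with what the linear feedback achieves alone. Say that $F$ has order $\gamma$ if $F(0)=0$ and
\[
|F(z)-F(w)|\le C(|z|+|w|)^{\gamma-1}|z-w|\quad\text{for }|z|,|w|\le1 .
\]
A reaction of order greater than $2$ also has order $2$.

\begin{theorem}\label{super}
Let $F$ have order $\gamma$ with $\gamma_*<\gamma\le2$, and choose $\sigma\in(3/4,1)$ with $(\gamma-1)(\sigma+d/4)>1$. There are $\epsilon,C>0$, independent of $L\le\infty$, such that for $\|z^0\|_Y\le\epsilon$ the solution of (\ref{sys}) with $u=-\langle K,z\rangle$ is global and satisfies $|z|\le C\|z^0\|_YE$.
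\end{theorem}

\begin{IEEEproof}
Such a $\sigma$ exists because $\gamma>\gamma_*$. Since $4\sigma>(\gamma-1)d$, direct calculation gives
\begin{equation}\label{Egamma}
E^\gamma\le|x|^{-2}E,\qquad\big\||x|^{2\sigma}E^\gamma\big\|\le C(1+t)^{-(\gamma-1)(\sigma+d/4)} .
\end{equation}
Map a trajectory $w$ to the solution of (\ref{cl}) with $t_0=0$, $v=0$ and $f=F(w)$. Use the norm $\sup_t[w(t)]_t$. By Theorem \ref{decay} the image of $0$ has norm at most $C\|z^0\|_Y$, and the Lipschitz constant on the ball of radius $\delta\le1$ is at most $C\delta^{\gamma-1}$. The contraction principle applies.
\end{IEEEproof}

For the rest of this section $F(z)=\alpha z^2$ with $\alpha\in\mathbb R$, and $\sigma=0.99$, $\eta=0.01$. A pair $(z,u)$ is \emph{admissible} if it has finite cost and satisfies (\ref{weak}). It need not be small or bounded. The Hamilton--Jacobi--Bellman equation is
\begin{equation}\label{hjb}
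\langle DV(z),-Hz+\alpha z^2\rangle+\|z\|^2-\tfrac14\big(B^*DV(z)\big)^2=0 .
\end{equation}
Put $V=V_2+V_3+\cdots$ with $V_2(z)=\langle Pz,z\rangle$. The terms of degree $k\ge3$ give Al'brekht's equations
\begin{equation}\label{alb}
\big\langle DV_k,Hz+B\langle K,z\rangle\big\rangle=\alpha\langle DV_{k-1},z^2\rangle-\frac14\sum_{\substack{i+j=k+2\\i,j\ge3}}B^*DV_i\;B^*DV_j .
\end{equation}
We require them for all $z\in Y\cap H^1(\Omega)$. We seek $V_k$ among the homogeneous polynomials of degree $k$ on $Y$ whose gradients are continuous polynomials from $Y$ to $\cH_{1/2}$. The terms of the feedback are $U_k=-\frac12B^*DV_{k+1}$, so $U_1(z)=-\langle K,z\rangle$.

\begin{theorem}\label{main}
There are $\epsilon,C>0$ with $C\epsilon<1$, independent of $L\le\infty$, with the following properties.

(a) The equations (\ref{alb}) have a unique solution, and $|V_k(z)|$ and $|U_k(z)|$ are at most $(C\|z\|_Y)^k$.

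(b) If $\|z^0\|_Y\le\epsilon$, exactly one admissible pair minimizes $J$. Its cost is $V(z^0)=\sum_{k\ge2}V_k(z^0)$, and it satisfies $u(t)=\sum_{k\ge1}U_k(z(t))$ for all $t\ge0$.

(c) If $\|z^0\|_Y\le\epsilon$ and $N\ge1$, the feedback $u=\sum_{k\le N}U_k(z)$ gives a global solution with $|z|\le C\|z^0\|_YE$. Its cost $J_N$ satisfies
\[
0\le J_N-V(z^0)\le(C\|z^0\|_Y)^{2N+2}.
\]
\end{theorem}

\begin{IEEEproof}
\emph{Step 1. The linear optimality system.} On $t\ge t_0$ consider
\begin{equation}\label{os}
\dot z=-Hz+Bu+f,\qquad\dot p=Hp-z-g,\qquad u=-B^*p,\qquad z(t_0)=z^0,
\end{equation}
where $z^0\in Y$ and
\begin{equation}\label{fg}
|f|\le A(1+t)^{-0.24}|x|^{-2}E,\qquad\big\||x|^{2\sigma}f\big\|\le A(1+t)^{-1.24},\qquad\|g\|\le A(1+t)^{-1.17}.
\end{equation}
Define
\[
y(t)=\int_t^\infty e^{-(\tau-t)S}(f+Xg)(\tau)\,d\tau,\qquad v=-B^*Py .
\]
Since $\|Xg\|_{-1}\le2\|g\|$, Lemma \ref{hardy} and (\ref{smooth}) give the first of the bounds
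\begin{equation}\label{yv}
\|y(t)\|_{-s}\le CA(1+t)^{s-1.17}\quad(0<s\le\sigma),\qquad|v(t)|\le CA(1+t)^{-1.16}.
\end{equation}
The second follows from the first with $s=\eta$, by (\ref{SH}) and (\ref{Pbound}).

The function $y$ is continuous in $\cH_{-1/2}$. It also lies in $L^2_{\rm loc}(\cH_0)$. For the part coming from $f$ this follows from (\ref{smooth}). For the part coming from $g$ it is Young's inequality in the spectral representation of $S$, since $\int_0^\infty\lambda e^{-\lambda\tau}d\tau=1$.

Now define $p$ and $z$ by
\[
\dot p=-Sp+y-g,\qquad p(t_0)=P(z^0+y(t_0)),\qquad z=Xp-y .
\]
Then $p\in C(\cH_{1/2})\cap L^2_{\rm loc}(\cH_1)$ and $\dot p\in L^2_{\rm loc}(\cH_0)$. Substituting $y=Xp-z$ gives the second equation of (\ref{os}). For $\phi\in D(H)$, (\ref{inter}) gives
\begin{align*}
\frac d{dt}\langle z,\phi\rangle&=\langle-Sp+y-g,X\phi\rangle-\langle y,S\phi\rangle+\langle f,\phi\rangle+\langle g,X\phi\rangle\\
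&=-\langle z,H\phi\rangle-B^*p\,B^*\phi+\langle f,\phi\rangle ,
\end{align*}
which is the first. Since $p=P(z+y)$, the control $u=-B^*p$ is continuous and $(z,u)$ solves (\ref{cl}).

For triples $\xi=(z,u,p)$ put
\[
|||\xi|||=\sup_{t\ge t_0}\Big([z(t)]_t+(1+t)^\sigma|u(t)|+(1+t)^{0.19}\big(\|p(t)\|_{1/5}+\|p(t)\|_{4/5}\big)\Big).
\]
Theorem \ref{decay} bounds the first two terms. For the third we use $\|p\|_{1-s}\le C(\||x|^{2s}z\|+\|y\|_{-s})$ with $s=4/5$ and $s=1/5$, together with (\ref{Enorm}) and (\ref{yv}). The result is
\begin{equation}\label{lin}
|||\xi|||\le C(1+t_0)^{0.01}[z^0]_{t_0}+C(1+t_0)^{-0.15}A .
\end{equation}

\emph{Step 2. The series.} Let $\Lambda z^0$ be the above solution when $f=g=0$. Let $\mathcal Q(\xi,\xi')$ be the solution when $z^0=0$, $f=\alpha zz'$ and $g=2\alpha zp'$. We have $E\le(1+t)^{-0.24}|x|^{-2}$ and $\|E\|\le C(1+t)^{-0.98}$. With (\ref{Egamma}) and the last assertion of Lemma \ref{hardy}, these show that (\ref{fg}) holds with $A=C\,|||\xi|||\;|||\xi'|||$. Put
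\[
\xi_1=\Lambda z^0,\qquad\xi_k=\sum_{i+j=k}\mathcal Q(\xi_i,\xi_j).
\]
Each $\xi_k=(z_k,u_k,p_k)$ is a sum of at most $4^k$ multilinear terms, and each term contains $\Lambda$ exactly $k$ times and $\mathcal Q$ exactly $k-1$ times. (Subscripts now denote degrees.) By (\ref{lin}),
\[
|||\xi_k|||\le(1+t_0)^{0.01}\big(C[z^0]_{t_0}\big)^k .
\]

Define $U_k(z^0)=u_k(t_0)$. The construction commutes with translation in time, so $U_k$ does not depend on $t_0$. For $k\ge2$ we have $z_k(t_0)=0$, so $u_k(t_0)$ is a sum of values $v(t_0)$ from Step 1. By (\ref{yv}), for every $t\ge0$,
\begin{equation}\label{tame}
|U_k(z)|\le(1+t)^{-1.14}\big(C[z]_t\big)^k,\qquad k\ge2 .
\end{equation}
The same bound holds for the associated multilinear form.

From now on $t_0=0$. For $z^0$ in a ball $\mathcal B\subset Y$ of radius independent of $L$, the sum $\xi=\sum\xi_k$ converges and satisfies $\xi=\Lambda z^0+\mathcal Q(\xi,\xi)$. So it solves (\ref{os}) with $f=\alpha z^2$ and $g=2\alpha zp$. We shrink $\mathcal B$ so that $|2\alpha p|\le1/2$. Define $V(z^0)$ to be the cost of $(z,u)$. Since $\|E\|^2$ is integrable in time, $V=\sum_{k\ge2}V_k$ with $|V_k(z^0)|\le(C\|z^0\|_Y)^k$.

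\emph{Step 3. Completing the square.} That a small costate certifies a global minimum is a known idea, see \cite{ADH15}. Let $(z+w,u+\omega)$ be an admissible pair with initial state $z^0+w^0\in Y$ and cost $\tilde J$. Subtract the weak forms (\ref{weak}) of the two pairs, with $\varphi=p\chi_r$ and $r$ large ($r>L$ if $L$ is finite).

The terms of $\varphi_t+\Delta\varphi$ that contain derivatives of $\chi_r$ vanish on $Q_r$ and for $t>2r^2$. They are bounded by $Cr^{-1}(|p|/|x|+|\nabla p|)$. So their space-time $L^2$ norm is at most $C\sup_t\|p(t)\|_{1/2}$. Since $w\in L^2$, their pairing with $w$ tends to zero as $r\to\infty$. Using $p_t+\Delta p=-z-2\alpha zp$ we obtain
\[
\int_0^\infty\big(\langle z,w\rangle+u\omega\big)dt=\langle p(0),w^0\rangle+\alpha\int_0^\infty\langle p,w^2\rangle\,dt .
\]
Therefore
\begin{equation}\label{square}
\tilde J=V(z^0)+2\langle p(0),w^0\rangle+\int_0^\infty\Big(\int_\Omega(1+2\alpha p)\,w^2\,dx+\omega^2\Big)dt .
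\end{equation}

With $w^0=0$ this shows that $(z,u)$ is the unique minimizer. If the second pair is the minimizer from $z^0+w^0$, the integral is $O(\|w^0\|_Y^2)$. Hence $DV(z^0)=2p(0)$. It follows that $V_2(z)=\langle Pz,z\rangle$, that $U_k=-\frac12B^*DV_{k+1}$, and that each $V_k$ lies in the required class.

Choose $\epsilon$ so small that $z(t)$ stays in $\mathcal B$. The derivation of (\ref{square}) applies equally to the part of $\xi$ after time $t$. So that part is the minimizer from $z(t)$, and $u(t)=\sum U_k(z(t))$. This proves (b) for the polynomials we have constructed.

\emph{Step 4. Al'brekht's equations.} Let $z^0\in H^1$ and $\|z^0\|_Y\le\epsilon$. Applying (\ref{square}) from times $0$ and $h$ gives
\[
2\langle p(0),z(h)-z^0\rangle\le-\int_0^h\big(\|z\|^2+u^2\big)dt\le2\langle p(h),z(h)-z^0\rangle .
\]
Here $z(h)-z^0=\int_0^he^{-(h-t)H}(-Hz^0+Bu+\alpha z^2)\,dt$. The semigroup is strongly continuous for the norm $\|H^{-1/2}\cdot\|$, which is finite on $Hz^0$ and $B$. It is also strongly continuous for the norm $\||x|\cdot\|$, in which $z^2$ is continuous. Both norms dominate $\|\cdot\|_{-1/2}$ up to a constant, and $p$ is continuous in $\cH_{1/2}$. Dividing by $h$ and letting $h\to0$ gives (\ref{hjb}), and hence (\ref{alb}).

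For uniqueness let $Z$ be the difference of two solutions at the first degree where they differ. Let $z^0\in Y$ have bounded support, and let $w(t)=Xe^{-tS}Pz^0$ be the linear closed loop trajectory. For $t>0$ it is continuous in $Y$ and continuously differentiable in $\cH_{-1/2}$. It lies in $H^1$ by its equation. So (\ref{alb}) shows that $Z(w(t))$ is constant.

Theorem \ref{decay} with a larger $\sigma$ gives $\|w(t)\|_Y\to0$, so the constant is zero. On bounded subsets of $Y$, $Z$ is Lipschitz for $\|\cdot\|_{-1/2}$. Letting $t\to0$ gives $Z(z^0)=0$, and truncating the support gives $Z=0$ on $Y$. This proves (a).

\emph{Step 5. Truncation.} For $1\le N\le\infty$ map a trajectory $w$ to the solution of (\ref{cl}) with $f=\alpha w^2$ and $v(t)=\sum_{2\le k\le N}U_k(w(t))$. By (\ref{Egamma}), (\ref{tame}) and Theorem \ref{decay}, after reducing $\epsilon$, these maps are contractions with constant $1/2$ on one ball $\sup_t[w(t)]_t\le C\|z^0\|_Y$. The fixed point for $N=\infty$ is the minimizer.

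The maps for $N$ and for $\infty$ differ by at most $(C\|z^0\|_Y)^{N+1}$. After enlarging $C$, so do their fixed points, and so do the controls in the norm $\sup_t(1+t)^\sigma|u(t)|$. Now (\ref{square}) gives (c).
\end{IEEEproof}

\section{Example: The Rod, the Disc and the Ball}

We now take $L=\infty$ and $b$ constant, and for $d=2,3$ we let $O$ be the unit ball. The states need not be radial. Any $\sigma\in(3/4,1)$ may be used to define $Y$.

\begin{theorem}\label{sharp}
In this setting let $F(z)=|z|^\gamma$.

(a) The LQR gain satisfies $C^{-1}|x|^{-d/2}\le K(x)\le C|x|^{-d/2}$.

(b) Let $1<\gamma\le\gamma_*$, and let $z^0\in Y$ be nonnegative and not zero. Then the solution of (\ref{sys}) with $u=-\langle K,z\rangle$ becomes unbounded in finite time.

(c) Let $\gamma>1$, and let $\phi\ge0$ be bounded with bounded support. For all small $\epsilon>0$ some control gives a global solution from $z^0=\epsilon\phi$ with $J=O(\epsilon^2)$.
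\end{theorem}

The power law in (a) contrasts with the exponentially localized gains of fully actuated, spatially invariant systems \cite{BPD02}. The proof of (a) uses Kalman's return difference \cite{Ka64}. The proof of (b) adapts the test function method \cite{MP01} to the nonlocal boundary condition.

\begin{IEEEproof}[Proof of (a)]
For $s>0$ put $G_s=(s+H)^{-1}B$ and $W(s)=1+\langle K,G_s\rangle$. Represent $H$ as multiplication by $\lambda>0$ on a space $L^2(\mu)$, and denote the transform by a hat. By (\ref{trace}), $\lambda^{-1/2}\hat B\in L^2(\mu)$. Since $H\le S$, every $p\in\cH_{1/2}$ has $\lambda^{1/2}\hat p\in L^2(\mu)$. Thus
\begin{equation}\label{W}
W(s)=1+\int\frac{\hat K\,\overline{\hat B}}{s+\lambda}\,d\mu
\end{equation}
is continuous and tends to $1$ as $s\to\infty$.

Take $z_1=z_2=G_s$ in (\ref{are}) and use $HG_s=B-sG_s$. This gives
\[
W(s)^2=1+\|G_s\|^2+2s\langle PG_s,G_s\rangle .
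\]
So $W$ never vanishes, and $W(s)\ge\|G_s\|$.

Next take $z_1=G_s$ and let $z_2$ be any function whose spectral support for $H$ is compact in $(0,\infty)$. Then (\ref{are}) gives
\[
(\lambda-s)\widehat{PG_s}=\frac{\hat B}{s+\lambda}-W(s)\hat K .
\]
The norm $\|PG_s\|_{1/2}$ is locally bounded in $s$. By Fubini's theorem, at $\mu$-almost every point the right side divided by $\lambda-s$ is locally square integrable in $s$. Since the right side is continuous in $s$, it vanishes at $s=\lambda$. Hence
\[
\hat K=\frac{\hat B}{2\lambda W(\lambda)} .
\]

Now (\ref{W}) shows that $W$ is a Stieltjes function, that is, a nonnegative constant plus the integral of $(s+r)^{-1}$ against a positive measure on $r\ge0$. If $W\ne0$ is a Stieltjes function then so is $1/(sW(s))$ \cite[Chs.~6--7]{SSV12}. Since $W(\infty)=1$, there is a positive measure $\nu$ of mass $1/2$ with
\[
\frac1{2sW(s)}=\int\frac{d\nu(r)}{s+r},\qquad\text{and so}\qquad\nu([0,s])\le\frac1{W(s)}\le\frac1{\|G_s\|}.
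\]

Let $\kappa(\rho)$ be $e^{-\rho}$, the Macdonald function of order zero, or $e^{-\rho}/\rho$, for $d=1,2,3$. Then $G_s$ is a positive multiple of $\kappa(\sqrt s\,|x|)$. Therefore
\begin{equation}\label{Gs}
G_s(x)/\|G_s\|\le Cs^{d/4}\kappa(\sqrt s\,|x|),\qquad0<s\le1 .
\end{equation}
As $s\downarrow0$, $G_s$ increases to a positive radial harmonic function, which is not in $L^2$. So $\|G_s\|\to\infty$ and $\nu(\{0\})=0$. We conclude that
\[
K=\int_{(0,\infty)}G_r\,d\nu(r).
\]
The integral converges for the norm $\|H^{1/2}\cdot\|$, hence locally in $L^2$. In particular $K$ is positive, radial and decreasing.

The part $r>1$ of the integral is at most $G_1$. For $s\le1$ the part $s/2<r\le s$ is at most $G_{s/2}/\|G_s\|\le2G_{s/2}/\|G_{s/2}\|$. The function $\rho^{d/2}\kappa(\rho)$ is $O(\rho^{1/2})$ at zero and decays exponentially at infinity. Summing (\ref{Gs}) over dyadic $s$ therefore gives $K\le C|x|^{-d/2}$.

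For small $s$ we have $\langle K,G_s\rangle/\|G_s\|=(W(s)-1)/\|G_s\|\ge1/2$. By the upper bound and (\ref{Gs}), the set $|x|\le\delta/\sqrt s$ contributes at most $1/4$ to this if $\delta$ is a small constant. By monotonicity the rest is at most $Cs^{-d/4}K(\delta/\sqrt s)$. This gives the lower bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
If $z$ is bounded on a finite time interval, Gronwall's inequality bounds it in $Y$ there. So it suffices to exclude a global solution. Suppose there is one.

Let $\psi$ be the radial solution of
\[
\Delta\psi=K,\qquad\psi'(1)=\beta\psi(1),\qquad B^*\psi=1 .
\]
By (a) and two integrations, $\psi$ is positive and comparable to $|x|^{2-d/2}$. Also $|\nabla\psi|\le C\psi/|x|$ and $K\le C\psi/|x|^2$. Put $\gamma'=\gamma/(\gamma-1)$ and $m=2\gamma'$. Then $m-2=m/\gamma$, and the condition $\gamma\le\gamma_*$ says that $m\ge4+d/2$. In closed loop (\ref{weak}) becomes
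\begin{equation}\label{test}
\langle z^0,\varphi(0)\rangle+\iint\varphi|z|^\gamma=-\iint z\,(\varphi_t+\Delta\varphi-K\,B^*\varphi).
\end{equation}

First take $\varphi=\zeta(x/\rho,t/\rho^2)^m$ with $\rho\ge2$. Here $\zeta$ is a cutoff that equals $1$ on $\{1\le|x|\le2,\ t\le2\}$ and is supported in $\{1/2<|x|<4,\ t<3\}$. Then $B^*\varphi=0$ and $|\varphi_t+\Delta\varphi|\le C\rho^{-2}\varphi^{1/\gamma}$. H\"older's inequality and $z^0\ge0$ give $\iint\varphi|z|^\gamma\le C\rho^{d+2-m}$. Hence
\[
I(\rho):=\int_0^{2\rho^2}\!\!\int_{\rho\le|x|\le2\rho}\psi|z|^\gamma\le C\rho^{4+d/2-m}\le C .
\]

Next take $\varphi=\varphi_r=\psi\chi_r^m$ with $r\ge2$. The bracket in (\ref{test}) equals
\[
\psi\,(\partial_t+\Delta)\chi_r^m+2\nabla\psi\cdot\nabla\chi_r^m-K\,\chi(t/r^2)^m\big(1-\chi(|x|/r)^m\big).
\]
The first two terms vanish on $Q_r$ and are bounded by $Cr^{-2}\psi\chi_r^{m/\gamma}$. The third is supported in $\{|x|\ge r,\ t\le2r^2\}$ and is bounded by $C\psi/|x|^2$. We split it into the shells $2^jr\le|x|\le2^{j+1}r$. Let $\Theta(r)$ denote the left side of (\ref{test}). H\"older's inequality and $m\ge4+d/2$ give
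\begin{equation}\label{Theta}
\Theta(r)\le C\Big(\iint_{Q_r^c}\varphi_r|z|^\gamma\Big)^{1/\gamma}+C\sum_{j\ge0}4^{-j/\gamma'}I(2^jr)^{1/\gamma}.
\end{equation}
Thus $\Theta\le C\Theta^{1/\gamma}+C$. So $\Theta$ is bounded and $\psi|z|^\gamma$ is integrable over space and time. Then the right side of (\ref{Theta}) tends to zero as $r\to\infty$. But the limit of $\Theta(r)$ is at least $\int\psi z^0>0$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (c)]
We construct a supersolution. Choose $k\ge2$ with $(k-\frac12)(\gamma-1)\ge1$. With $\tau=t+\tau_0$ and $\rho=|x|/\sqrt\tau$,
\[
(\partial_t-\Delta)\big(\tau^{-k}a(\rho)\big)=\tau^{-k-1}\mathcal La,\qquad\mathcal La=-a''-\frac{d-1}\rho a'-\frac\rho2a'-ka .
\]
For $a_1=(1+\rho^2)^{-k-1}$ the ratio $\mathcal La_1/a_1$ is bounded and tends to $1$ at infinity. So it is at least $1/2$ for $\rho\ge\rho_0$, for some $\rho_0>0$. For $a_2=\kappa(n\rho)/\kappa(n\rho_0)$ we have $-\mathcal La_2\ge(n^2-C(1+n\rho))a_2$. Moreover $a_2\ge1\ge a_1$ for $\rho\le\rho_0$, and $a_2\le e^{-n(\rho-\rho_0)}$ for $\rho\ge\rho_0$.

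Treating $\rho\le\rho_0$, $\rho_0\le\rho\le2\rho_0$ and $\rho\ge2\rho_0$ separately, we find for large $n$ that
\[
\mathcal L(a_1-a_2)\ge\tfrac14(a_1+a_2)\ \text{ everywhere},\qquad a_2\le\tfrac12a_1\ \text{ for }\rho\ge2\rho_0 .
\]
Fix such an $n$, let $\tau_0=(2\rho_0)^{-2}$, and put $\bar z=\delta\tau^{-k}(a_1-a_2)$. At $t=0$ this is positive on $\overline\Omega$, so $\bar z(\cdot,0)\ge\epsilon\phi$ with $\delta=C\epsilon$. On $\Omega$ we have $|\bar z|\le C\delta\tau^{1/2-k}$. So for small $\epsilon$
\[
(\partial_t-\Delta)\bar z\ge\frac{|\bar z|}{4\tau}\ge|\bar z|^\gamma .
\]

Define $u$ by $bu=\partial_n\bar z+\beta\bar z$ on $\Gamma$. Then $|u|\le C\epsilon(1+t)^{-3/2}$. The comparison principle gives
\[
\int_0^te^{-(t-s)H}Bu(s)\,ds\le z(t)\le\bar z(t)\le\delta\tau^{-k}a_1 ,
\]
so $z$ is global. The upper bound is $O(\epsilon)$ in space-time $L^2$. So is the lower bound, because $\int|u|\,dt=O(\epsilon)$ and $\int_0^\infty\|e^{-tH}B\|^2dt\le c$ by (\ref{trace}).
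\end{IEEEproof}

For comparison consider the open loop $u=0$. The proof of (b), with $K=0$ and $\psi$ harmonic, gives blow up for $\gamma\le2$ if $d=1$ and for $\gamma<1+2/d$ if $d=2,3$. These are the familiar exponents, see \cite{Pi08,Ra10}.

The same proof treats a finite rod with $\gamma=2$, where $\varphi_r$ is allowed as long as $2r\le L$. For a global solution, (\ref{Theta}) without the sum gives $\Theta(r)^2\le C(\Theta(r)-\Theta(r/2))$. Hence $1/\Theta(r/2)-1/\Theta(r)\ge1/C$. Summing over dyadic $r$ shows that for a fixed nonzero $\phi$ as in (c) and large $L$, the state $\epsilon\phi$ blows up when $\epsilon>C/\log L$. So along $\phi$ the open loop basin shrinks to zero as the rod grows. By Theorem \ref{main}, Al'brekht's feedbacks of all degrees keep a common basin.

\section{Conclusion}

For the boundary controlled equation $z_t=\Delta z+\alpha z^2$ with $d\le3$, Al'brekht's method does not need exponential stability. On small states with the stated decay its series converge, their sums are optimal, and their truncations stabilize, uniformly in the size of the medium. In the three symmetric geometries the LQR has its own Fujita exponent, $1+4/(d+4)$, whatever the control weight and the heat transfer coefficient.

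For other obstacles and actuators we have proved stabilization above this exponent, but not failure below it. We have also not identified the optimal feedback for $\gamma\le\gamma_*$, where Theorem \ref{sharp} shows that the optimal cost can be small while the LQR leads to blow up.

\end{document}
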